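# Sign-Constrained Matrix Graphical Models: Maximum Likelihood From Two Observations

Claude

*Autonomous unpublished manuscript*

The matrix normal distribution describes a $p\times q$ random matrix through a row and a column precision matrix. When observations are few, these are usually estimated by penalized likelihood, under sparsity and eigenvalue conditions. We show that the penalty and both conditions can be dropped if the partial correlations among rows, and among columns, are nonnegative. For centered data with $p,q\ge3$, the constrained maximum likelihood estimate exists almost surely from $n\ge2$ observations, whatever the aspect ratio. Its Bhattacharyya loss per entry is at most of order $\varepsilon=[\log(npq)/\{n\min(p,q)\}]^{1/2}$, uniformly over the model, once $\varepsilon$ is below an absolute constant. This rate is minimax when $n\min(p,q)\le\max(p,q)^{2-\beta}$ for a fixed $\beta>0$. From an explicit starting value, the alternating algorithm attains the rate with probability tending to one as $\min(p,q)$ grows. If $n$ exceeds a constant multiple of $\log(pq)$, every stationary point attains it. One matrix gives no uniform guarantee for any estimator, whereas one sufficiently large array of order three or more does.

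KEY WORDS: Factor width; Kronecker product; M-matrix; Matrix-variate normal distribution; Minimax rate; Total positivity.

## 1. INTRODUCTION

Data indexed by two sets of labels are often dependent along both, and replicates of the whole table are scarce. In many applications the dependence is strong and positive. Three examples are typical.

- Equities move together. A common market factor makes their precision matrix dense and badly conditioned, but nonnegative partial correlations remain a useful model (Agrawal, Roy, and Uhler 2022).
- An ordered index, such as time or the maturity of an option, may follow a first-order autoregression with nonnegative coefficients. For a random walk of length $q$, the condition number is of order $q^2$.
- Regions or electrodes may follow a conditional autoregression with nonnegative weights (Besag 1974), which is often close to singular.

Let $X_1,\dots,X_n\in\mathbb R^{p\times q}$ be independent, with
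$$
\operatorname{vec}(X_s)\sim N(0,\Theta_0^{-1}),\qquad \Theta_0=\Gamma_0\otimes\Omega_0. \tag{1}
$$
Here $\Omega_0=\Sigma_0^{-1}$ and $\Gamma_0=\Psi_0^{-1}$ are the row and column precision matrices. An unknown mean costs one observation, since orthonormal contrasts give $n-1$ observations from (1).

Leng and Tang (2012) penalized both precision matrices and showed that the effective sample sizes are $nq$ and $np$. Their convergence theorem assumes bounded eigenvalues and growth conditions that limit the number of edges and force $n\to\infty$. It concerns a local minimizer that need not be the computed one, and they asked for an algorithm with a guarantee. Related estimators are analyzed by Yin and Li (2012), Tsiligkaridis, Hero, and Zhou (2013), Zhou (2014), Lyu et al. (2020), and Sun and Khare (2025). Some of these results allow $n=1$, under sparsity and spectral conditions.

Without constraints, the maximum likelihood estimate (MLE) can exist only if $n\ge\max(p/q,q/p)$; see Drton, Kuriki, and Hoff (2021) and Derksen and Makam (2021) for exact thresholds. Franks et al. (2021) proved error bounds free of condition numbers when $n$ exceeds this ratio by logarithmic factors.

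For vector data, signs offer another form of regularization. A Gaussian vector is totally positive of order two exactly when its precision matrix is an M-matrix, that is, has nonpositive off-diagonal entries (Karlin and Rinott 1983). The MLE then exists from two observations (Slawski and Hein 2015; Lauritzen, Uhler, and Zwiernik 2019). Soloff, Guntuboyina, and Jordan (2020) obtained the minimax rate $(\log p/n)^{1/2}$ in high dimensions, with a constant that grows as the largest correlation approaches one. Kelner et al. (2020) learned sparse models of this kind without condition number bounds. Shi and Mishne (2024) used Laplacian constraints in Kronecker sum models. The constraint is also suggested by the export data of Leng and Tang, where all 43 fitted edges between regions are reported as negative. If these are precision entries, that fit is an M-matrix.

This article develops the theory of (1) when both factors are M-matrices. For $n\ge2$, the unpenalized MLE converges at the minimax high-dimensional rate in Bhattacharyya loss, with no assumption on sparsity, eigenvalues, or correlations. For instance, if $n=2$ and $q=p^2\to\infty$, it is consistent in this loss although about $p^4/2$ parameters are fitted to $2p^3$ numbers. We also give an algorithm with the same guarantee when $\min(p,q)$ is large, and we show that two observations are necessary.

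The vector theory compares the sample quadratic form with its expectation uniformly over the parameter space. That comparison fails here. If $u$ and $v$ each have two nonzero entries, the equations $u^{\mathrm T}X_1v=u^{\mathrm T}X_2v=0$ have two free parameters and can have solutions. The quadratic term of the likelihood then vanishes along a ray. We replace the comparison by a lower bound that is nearly exact for moderate eigenvalues and grows logarithmically in large ones, fast enough to dominate the log determinant.

Section 2 defines the estimator and the algorithm, Section 3 gives their properties, and Section 4 treats arrays. Section 5 concludes, and the Appendix contains the proofs.

## 2. METHOD

We work with a class larger than the M-matrices. A matrix has *factor width at most $k$* if it is a sum of matrices $uu^{\mathrm T}$ in which each $u$ has at most $k$ nonzero entries (Boman et al. 2005). Such $p\times p$ matrices form a closed convex cone $\mathcal F_{p,k}$. By the Cauchy–Schwarz inequality,
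$$
\Omega\preceq k\operatorname{diag}(\Omega),\qquad \Omega\in\mathcal F_{p,k}. \tag{2}
$$

The cone $\mathcal M_p$ of positive semidefinite M-matrices lies in $\mathcal F_{p,2}$. Indeed, if $\Omega\in\mathcal M_p$ is invertible, then $v=\Omega^{-1}\mathbf 1$ is positive and
$$
x^{\mathrm T}\Omega x=\sum_{i<j}|\omega_{ij}|v_iv_j\Big(\frac{x_i}{v_i}-\frac{x_j}{v_j}\Big)^2+\sum_i\frac{x_i^2}{v_i}.
$$
The cone $\mathcal F_{p,2}$ also contains the walk-summable models (Malioutov, Johnson, and Willsky 2006). The cone $\mathcal F_{p,k}$ contains every precision matrix whose modified Cholesky factor, in some ordering, has at most $k$ nonzero entries per row. Leng and Tang (2012) proposed Cholesky factors as an extension of their model; see also Zhan and Katzfuss (2026).

Choose closed convex cones $\mathcal K_1\subset\mathcal F_{p,k}$ and $\mathcal K_2\subset\mathcal F_{q,k}$. The main case is $\mathcal K_1=\mathcal M_p$, $\mathcal K_2=\mathcal M_q$, and $k=2$. An MLE is a minimizer of
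$$
g(\Omega,\Gamma)=\frac1{npq}\sum_{s=1}^n\operatorname{tr}(\Omega X_s\Gamma X_s^{\mathrm T})-\frac1p\log|\Omega|-\frac1q\log|\Gamma| \tag{3}
$$
over positive definite pairs in $\mathcal K_1\times\mathcal K_2$. The criterion depends only on $\Theta=\Gamma\otimes\Omega$ and has no tuning parameter. It is convex in each factor but not jointly. We call a pair *stationary* if each factor minimizes (3) with the other held fixed.

We minimize over the two factors in turn, as in Dutilleul (1999). The usual start $\Gamma=I$ can be poor, because strongly correlated columns may together carry little more information than one column. We therefore build a starting value from null spaces of $X_1$. Let $m=\min(p,q)\ge4$ and $h=\lfloor m/4\rfloor$.

1. Let the columns of $N\in\mathbb R^{m\times h}$ span the null space of the leading $(m-h)\times m$ block of $X_1$. Find a positive diagonal matrix $W$ such that the orthogonal projection onto the range of $W^{1/2}N$ has all diagonal entries at least $h/(2m)$. Let $V$ be $N(N^{\mathrm T}WN)^{-1}N^{\mathrm T}$, padded with zeros to size $q\times q$. Construct a $p\times p$ matrix $U$ from $X_1^{\mathrm T}$ in the same way.
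2. Form
$$
S_1=\frac1{n-1}\sum_{s\ge2}X_sVX_s^{\mathrm T},\qquad S_2=\frac1{n-1}\sum_{s\ge2}X_s^{\mathrm T}UX_s.
$$
Let $\check\Omega$ minimize $\operatorname{tr}(\Omega S_1)-\log|\Omega|$ over $\mathcal K_1$, and obtain $\check\Gamma$ likewise from $S_2$ and $\mathcal K_2$. Put $\check\Theta=\operatorname{tr}(US_1)\,\check\Gamma\otimes\check\Omega$.
3. Starting from $\check\Omega$, minimize (3) over $\Gamma$, then over $\Omega$, and so on. Stop after any positive number of updates.

Step 1 is the scaling of Tyler (1987) and Forster (2002); Franks and Moitra (2020) analyzed it for independent samples. It can be carried out by minimizing $\log|N^{\mathrm T}WN|-(h/m)\log|W|$. By the Cauchy–Binet formula, this function is convex in the logarithms of the weights, and it attains its minimum because all $h\times h$ minors of $N$ are nonzero almost surely. At a minimum, every diagonal entry of the projection equals $h/m$. Thus all three steps consist of linear algebra and convex programs.

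## 3. ASYMPTOTICS

For a positive definite $\Theta$ of order $d=pq$, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Theta_0^{-1}\Theta$. Put $\rho(\lambda)=\log\{(1+\lambda)/(2\sqrt\lambda)\}$, and define
$$
D(\Theta,\Theta_0)=\frac1d\sum_i\rho(\lambda_i),\qquad J(\Theta,\Theta_0)=\frac1d\sum_i(\lambda_i+\lambda_i^{-1}-2).
$$
These are $2/d$ times the Bhattacharyya distance and the symmetrized Kullback–Leibler divergence between the two normal laws. They satisfy $D\le J/8$, and $\sqrt D$ is a metric on positive definite matrices (Sra 2016). Write
$$
L=\log(nd),\qquad \varepsilon=\{L/(nm)\}^{1/2},\qquad m=\min(p,q).
$$
Positive constants $c,C$ depend only on $k$ unless stated otherwise, and may change between appearances. We use the following conditions.

A1. The matrices $\Omega_0\in\mathcal K_1$ and $\Gamma_0\in\mathcal K_2$ are positive definite, and $k\ge2$ is fixed.

A2. $n\ge k$ and $m\ge2k-1$.

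A3. $\varepsilon\le c_0$ for a sufficiently small constant $c_0=c_0(k)$.

For M-matrices, Condition A2 reads $n\ge2$ and $p,q\ge3$. Condition A3 allows one dimension to be exponential in the other, even when $n=2$.

**Theorem 1.** [Existence] Under Conditions A1 and A2, an MLE exists almost surely. If $n=1$ and $q>2p$, then (3) is unbounded below on $\mathcal M_p\times\mathcal M_q$.

For large enough dimensions, the sample size needed for existence therefore does not grow with the aspect ratio. The next theorem is our main result.

**Theorem 2.** [Rate of convergence] Under Conditions A1–A3, the following holds with probability at least $1-(npq)^{-2}$. For every $\delta\in[0,1]$ and every positive definite pair in $\mathcal F_{p,k}\times\mathcal F_{q,k}$ with $g(\Omega,\Gamma)\le g(\Omega_0,\Gamma_0)+\delta$,
$$
D(\Gamma\otimes\Omega,\Theta_0)\le\delta+C\varepsilon.
$$
In particular, every MLE $\hat\Theta$ satisfies $D(\hat\Theta,\Theta_0)\le C\varepsilon$.

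The theorem covers every pair that fits about as well as the truth, so no choice among local minimizers is hidden in it. It also controls the two graphs. Let $R(\Omega)$ be $\Omega$ rescaled to unit diagonal. Its off-diagonal entries are the negatives of the partial correlations.

**Corollary 1.** [Partial correlations] Every pair covered by Theorem 2 satisfies
$$
\frac{\|R(\Omega)-R(\Omega_0)\|_{\mathrm F}^2}{p}+\frac{\|R(\Gamma)-R(\Gamma_0)\|_{\mathrm F}^2}{q}\le C(\delta+\varepsilon).
$$

Suppose we keep the fitted partial correlations of the MLE that exceed $\vartheta/2$ in absolute value. In each graph, the number of false edges plus the number of missed edges of strength at least $\vartheta$ is then at most $C\varepsilon/\vartheta^2$ per vertex, on average.

We now turn to computation.

**Theorem 3.** [Guarantee for the algorithm] Suppose Conditions A1–A3 hold with $k=2$, and $m\ge4$. With probability at least $1-(npq)^{-2}-Ce^{-cm}$, all steps of the algorithm are well defined,
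$$
J(\check\Theta,\Theta_0)\le C\varepsilon,
$$
and every pair produced in Step 3 satisfies
$$
g(\Omega,\Gamma)\le g(\Omega_0,\Gamma_0)+C\varepsilon,\qquad D(\Gamma\otimes\Omega,\Theta_0)\le C\varepsilon.
$$

The algorithm need not find the global minimizer, but its output has the same statistical guarantee. For the present model, this supplies the link between theory and computation that Leng and Tang (2012) asked for. With logarithmically many observations, no particular stationary point has to be found.

**Theorem 4.** [All stationary points] Suppose Conditions A1–A3 hold and $n\ge C_1\log(pq)$ for a sufficiently large $C_1=C_1(k)$. With probability at least $1-(npq)^{-2}$, every stationary pair satisfies $J(\Gamma\otimes\Omega,\Theta_0)\le C\varepsilon$.

Neither the rate nor the number two can be improved. In the next theorem, the infimum is over all estimators with positive definite values, and the supremum is over positive definite pairs in $\mathcal M_p\times\mathcal M_q$.

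**Theorem 5.** [Lower bounds]

(a) Fix $\beta\in(0,1)$. Suppose that $q\ge p$, that $q$ exceeds a constant depending on $\beta$, and that $\log q\le np\le q^{2-\beta}$. Then, for some $c_\beta>0$,
$$
\inf_{\tilde\Theta}\sup P\{D(\tilde\Theta,\Theta_0)\ge c_\beta\varepsilon\}\ge1/2.
$$

(b) If $n=1$ and $p,q\ge2$, then for every finite $\ell$,
$$
\inf_{\tilde\Theta}\sup P\{D(\tilde\Theta,\Theta_0)>\ell\}=1.
$$

The models in part (a) have a known row factor and a well-conditioned column factor. An unknown second factor and arbitrary conditioning therefore cost only a constant. Since $D\le J/8$, the rates in $J$ are also optimal in this range. Part (b) holds even when both graphs are known stars. Each factor then has one dominant direction, and a single matrix reveals only the product of the two strengths.

## 4. ARRAYS AND SERIALLY DEPENDENT DATA

Both datasets of Leng and Tang (2012) are time series of matrices, and the authors describe the independence of their preprocessed observations as an approximation. One alternative is to treat time as a third mode, which leaves a single observation. Our argument covers that case.

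Let $x_1,\dots,x_n$ be independent vectorized $p_1\times\cdots\times p_K$ arrays with law $N(0,\Theta_0^{-1})$, where $\Theta_0=\bigotimes_a\Omega_{0a}$. Put $d=\prod_ap_a$ and $m=d/\max_ap_a$, and define $D$, $L$, and $\varepsilon$ as before. For $\Theta=\bigotimes_a\Omega_a$, the criterion is
$$
g(\Theta)=\frac1{nd}\sum_sx_s^{\mathrm T}\Theta x_s-\frac1d\log|\Theta|.
$$

**Theorem 6.** [One array] Let $K\ge3$, $k\ge2$, $n\ge1$, and $\min_ap_a\ge K^2k$. Suppose each $\Omega_{0a}$ lies in a closed convex cone $\mathcal K_a\subset\mathcal F_{p_a,k}$. An MLE over these cones exists almost surely. If $\varepsilon\le c$, then with probability at least $1-(nd)^{-2}$, every product $\Theta$ of positive definite factors from the cones with $g(\Theta)\le g(\Theta_0)+\delta$, $0\le\delta\le1$, satisfies $D(\Theta,\Theta_0)\le\delta+C\varepsilon$. The constants depend only on $k$ and $K$.

For centered data, the time factor may thus be any Gaussian first-order autoregression with nonnegative coefficients, which may vary over time. A random walk is included, and no differencing is needed.

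## 5. CONCLUSION

Sign constraints on the two precision matrices are enough to make the matrix normal likelihood useful from two observations. The estimate needs no penalty, and its rate holds for dense and arbitrarily ill-conditioned factors.

Our bounds concern average losses and do not give exact recovery of the graphs. For sparse, well-conditioned factors, penalized methods have faster rates. When $n$ is bounded, we prove the Kullback–Leibler rate for $\check\Theta$ but only the Bhattacharyya rate for the MLE, and we do not know whether all stationary points are accurate. Theorem 6 comes without an algorithmic guarantee. The constants have not been optimized, and numerical performance remains to be studied.

## APPENDIX

We prove Theorems 1, 2, and 6 together, in the notation of Section 4 with $K\ge2$. The order of the Kronecker factors is immaterial. Set $(n_0,r)=(k,k)$ if $K=2$, and $(n_0,r)=(1,Kk)$ if $K\ge3$. In both cases $n\ge n_0$ and
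$$
f:=n_0r^{K-1}>(k-1)\{1+(K-1)r\},\qquad p_a>K(r-1). \tag{A.1}
$$

The vectors $z_s=\Theta_0^{1/2}x_s$ are standard normal. For a candidate $\Theta=\bigotimes_a\Omega_a$ with positive definite $\Omega_a\in\mathcal F_{p_a,k}$, put
$$
A_a=\Omega_{0a}^{-1/2}\Omega_a\Omega_{0a}^{-1/2},\qquad A=\bigotimes_aA_a,\qquad Q(A)=\frac1{nd}\sum_sz_s^{\mathrm T}Az_s.
$$
Then
$$
g(\Theta)-g(\Theta_0)=Q(A)-Q(I)-d^{-1}\log|A|. \tag{A.2}
$$
An *atom* of mode $a$ is a vector $\Omega_{0a}^{-1/2}u$, where $u$ has at most $k$ nonzero entries. The atoms form a union of at most $p_a^k$ subspaces of dimension $k$. By Carathéodory's theorem, $A_a=\sum_jw_jw_j^{\mathrm T}$ for at most $p_a^2$ nonzero atoms $w_j$. We write $\|\cdot\|$ for the operator norm and $\lambda_j(\cdot)$ for the $j$th largest eigenvalue.

The first lemma gives a crude bound on any candidate with a good likelihood.

**Lemma 1.** There is a random variable $\eta$, almost surely in $(0,1]$, with $P\{\eta<(nd)^{-C}\}\le(nd)^{-3}$, such that for all candidates and all $\ell\ge0$,
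$$
Q(A)-d^{-1}\log|A|\le\ell\quad\Longrightarrow\quad\log\|A\|\le C\{\ell+\log(1/\eta)\}.
$$

*Proof.* Consider the projections $\Pi=\bigotimes_b\Pi_b$ in which one factor projects onto a line spanned by an atom, and each other factor projects onto an $r$-dimensional space spanned by $r$ atoms. Let $\zeta$ be the infimum of $\sum_{s\le n_0}\|\Pi z_s\|^2$ over all such $\Pi$.

We use the following covering bound (Yomdin and Comte 2004, chap. 5). A semialgebraic subset of the unit ball of dimension at most $j$ has a $\delta$-net of size at most $C\delta^{-j}$, for $0<\delta\le1$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials, and not on their coefficients.

Fix the distinguished mode and the supports of the atoms. There are at most $Kd^{kr}$ choices. In each mode, the atoms now lie in a fixed space of dimension at most $kr$, in which we take orthonormal coordinates. The resulting set of projections is the image, under a rational map of bounded degree, of the linearly independent tuples in a product of $1+(K-1)r$ spheres $S^{k-1}$. By the Tarski–Seidenberg theorem, it is semialgebraic of bounded complexity. By (A.1), its dimension is at most $f-1$. It therefore contains a $\delta$-net, in Frobenius norm, of size at most $C\delta^{1-f}$.

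At each net point, $\sum_{s\le n_0}\|\Pi z_s\|^2$ has the $\chi^2_f$ law, and $P(\chi_f^2\le u^2)\le u^f$. If $\sum_{s\le n_0}\|z_s\|^2\le T^2$, the square root of this sum is $T$-Lipschitz in $\Pi$. Hence
$$
P\{\zeta<(T\delta)^2\}\le Cd^{kr}\delta^{1-f}(2T\delta)^f+n_0d/T^2\le Cd^{kr}T^f\delta+n_0d/T^2.
$$
Letting $\delta\to0$ and then $T\to\infty$ shows that $\zeta>0$ almost surely. Taking $T$ and $1/\delta$ to be suitable powers of $nd$ gives the stated tail bound for $\eta=\min\{1,\zeta/(nd^{2r+1})\}$.

Next, for each $j\le p_b$, there is a projection $\Pi_b$ of rank $j$, onto the span of $j$ atoms, with
$$
A_b\succeq p_b^{-2j}\lambda_j(A_b)\Pi_b. \tag{A.3}
$$
To see this, use the top $j$ eigenvectors of $A_b$ to form a $j\times p_b$ matrix $F$ with $FA_bF^{\mathrm T}=I$ and $\|F\|^2=1/\lambda_j(A_b)$. By the Cauchy–Binet formula, some $j$ atoms in the decomposition of $A_b$ form a matrix $Y$ with $\det(FY)^2\ge p_b^{-2j}$. All singular values of $FY$ are at most one, so the smallest is at least $p_b^{-j}$. The smallest squared singular value of $Y$ is thus at least $p_b^{-2j}\lambda_j(A_b)$. Since $A_b\succeq YY^{\mathrm T}$, (A.3) follows.

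Taking Kronecker products in (A.3) gives, for every $a$,
$$
Q(A)\ge\eta\,\lambda_1(A_a)\prod_{b\ne a}\lambda_r(A_b).
$$
Let $y=\sum_a\log\lambda_r(A_a)$ and $\gamma=\log\|A\|-y\ge0$. Averaging logarithms over $a$ gives $\log\{Q(A)/\eta\}\ge y+\gamma/K$. By (A.1),
$$
d^{-1}\log|A|\le y+\gamma\max_a\frac{r-1}{p_a}\le y+\frac\gamma K-c\gamma\le\log\{Q(A)/\eta\}-c\gamma.
$$
Since $x-\log x\ge x/2$, the hypothesis implies $Q(A)/2+c\gamma\le\ell+\log(1/\eta)$. The conclusion follows from $\log\|A\|\le\log\{Q(A)/\eta\}+\gamma$. ∎

The second lemma handles factors built from few atoms.

**Lemma 2.** Fix $b\ge1$. With probability at least $1-(nd)^{-3}$, the following holds for all integers $1\le u_a\le p_a$. If each $B_a$ is a sum of $u_a$ outer products of atoms, with $\operatorname{tr}B_a\le(nd)^b$, then $B=\bigotimes_aB_a$ satisfies
$$
nd\,Q(B)\ge n\log|I+B|-C_bL\sum_au_a. \tag{A.4}
$$

*Proof.* For fixed $B\succeq0$, we have $E\exp\{-nd\,Q(B)/2\}=|I+B|^{-n/2}$. Therefore
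$$
P\{nd\,Q(B)<n\log|I+B|-2x\}\le e^{-x}.
$$
For fixed $b'$, the atoms of norm at most $(nd)^{b/2}$ have an $(nd)^{-b'}$-net of size $e^{CL}$. Take a union bound over all $(u_a)$ and all choices of net atoms, with $x$ a large multiple of $L\sum_au_a$. This proves (A.4) on the net, except with probability $(nd)^{-4}$.

If $b'$ is large enough, rounding atoms to the net changes $B$ by at most $(nd)^{-5}$ in Frobenius norm. By Markov's inequality, $\sum_s\|z_s\|^2\le(nd)^5$ except with probability $(nd)^{-4}$. Also, $\log|I+B|$ is $\sqrt d$-Lipschitz in $B\succeq0$. Rounding thus changes each side of (A.4) by at most one. ∎

The left side of (A.4) is linear in $B$, so we can reach dense factors by averaging. This is Maurey's empirical method (Pisier 1981), which Oliveira (2016) used to transfer lower bounds on quadratic forms. We sample by leverage, as in Spielman and Srivastava (2011), but need only two moments of the sample.

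Put $\nu=2^K$ and $\theta=1/(2\nu)$, and define
$$
\psi(u)=\min(u,\theta)-\nu\min(u,\theta)^2,\qquad \Phi(x)=\int_0^x\psi(u)\,\frac{du}u.
$$

**Lemma 3.** On the event of Lemma 2, every candidate with $\|A\|\le(nd)^{b-1}$ satisfies, for all $0<t\le1$,
$$
Q(A)\ge\frac1{td}\sum_{i=1}^d\Phi\{t\lambda_i(A)\}-\frac{C_b\varepsilon^2}t.
$$

*Proof.* Rescale the factors so that $\|A_a\|=1$ for $a\ge2$. Write $A_a=\sum_jw_jw_j^{\mathrm T}$ and $\tau_j=w_j^{\mathrm T}A_a^{-1}w_j$, so that $\sum_j\tau_j=p_a$. Draw $p_a$ indices independently with probabilities $\tau_j/p_a$, and let $B_a$ be the sum of $w_jw_j^{\mathrm T}/\tau_j$ over the draws. Do this independently in each mode. Let $E_*$ denote expectation over the draws, with the data fixed.

The matrix $M_a=A_a^{-1/2}B_aA_a^{-1/2}$ is a sum of $p_a$ independent rank-one projections, each with mean $I/p_a$. Hence
$$
E_*M_a=I,\qquad E_*M_a^2=(2-1/p_a)I,\qquad \operatorname{tr}B_a\le p_a\|A_a\|.
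$$
For $M=\bigotimes_aM_a$, we obtain $E_*M=I$, $E_*M^2\preceq\nu I$, and $B=A^{1/2}MA^{1/2}$. Every realization of $tB$ satisfies (A.4). Averaging, and using $\sum_ap_a\le Kd/m$, gives
$$
Q(A)\ge(td)^{-1}E_*\log|I+tB|-C_b\varepsilon^2/t. \tag{A.5}
$$

Let $\varphi(x)=x/(1+x)$, so that $\log|I+tB|=\int_0^t\operatorname{tr}\varphi(uB)\,du/u$. Let $T_u$ be $uA$ with its eigenvalues truncated at $\theta$. The matrix $uB$ has the same eigenvalues as $M^{1/2}(uA)M^{1/2}$, which dominates $M^{1/2}T_uM^{1/2}$. Since $\varphi$ is increasing and $\varphi(x)\ge x-x^2$,
$$
\operatorname{tr}\varphi(uB)\ge\operatorname{tr}(T_uM)-\operatorname{tr}(T_uMT_uM)\ge\operatorname{tr}(T_uM)-\operatorname{tr}(T_u^2M^2).
$$
The expectation of the right side is at least $\operatorname{tr}T_u-\nu\operatorname{tr}T_u^2=\sum_i\psi\{u\lambda_i(A)\}$. Integrate against $du/u$ and substitute in (A.5). ∎

*Proof of Theorem 1 and of existence in Theorem 6.* Consider the candidates in the given cones with $g(\Theta)\le g(\Theta_0)$. By Lemma 1, $\|A\|$ is bounded on this set. By (A.2), $|A|$ is bounded away from zero. After the normalization $\|A_a\|=1$ for $a\ge2$, the factors therefore range over a compact set of positive definite matrices. The continuous function $g$ attains its minimum there.

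Now let $K=2$ and $n=1$. Let $\Pi$ project onto the span of the positive and negative parts of the first row of $X_1$. These vectors are nonnegative and have disjoint supports, so $\Pi$ has nonnegative entries and rank at most two. For $T>1$, both $\Omega=\operatorname{diag}(T,1,\dots,1)$ and $\Gamma=I-(1-1/T)\Pi$ are M-matrices, and
$$
g(\Omega,\Gamma)\le\|X_1\|_{\mathrm F}^2/(pq)-(1/p-2/q)\log T.
$$
This tends to $-\infty$ if $q>2p$. ∎

*Proof of Theorem 2 and of the rate in Theorem 6.* For $0<t\le\theta/4$ and all $\lambda>0$, we claim that
$$
\Phi(t\lambda)/t-1-\log\lambda\ge\rho(\lambda)-8\nu t. \tag{A.6}
$$
If $\lambda\le4$, then $\Phi(t\lambda)/t=\lambda-\nu t\lambda^2/2$, and (A.6) follows from $\rho(\lambda)\le(\lambda-1-\log\lambda)/2$. If $\lambda\ge4$, differentiate with respect to $\log\lambda$. The left side has derivative
$$
\psi(t\lambda)/t-1\ge\min(\lambda,\theta/t)/2-1\ge1,
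$$
while the right side has derivative at most $1/2$. This proves the claim.

By Bernstein's inequality, $|Q(I)-1|\le C\varepsilon\le1$ except with probability $(nd)^{-3}$. If $g(\Theta)\le g(\Theta_0)+\delta$, Lemma 1 with $\ell=3$ then gives $\|A\|\le(nd)^C$, outside another event of that probability. Choose $b$ accordingly and apply Lemma 3 with $t=\varepsilon$. Together with (A.2) and (A.6), it yields
$$
\delta\ge g(\Theta)-g(\Theta_0)\ge D(\Theta,\Theta_0)-C\varepsilon.
$$
The three exceptional events do not depend on $\Theta$ or $\delta$. Their total probability is at most $(nd)^{-2}$. ∎

From now on $K=2$, with $A_1$ the row factor and $A_2$ the column factor.

*Proof of Corollary 1.* Rescale the pair so that $|A_2|=1$, which leaves $R(\Omega)$ unchanged. The function $x\mapsto\rho(e^x)=\log\cosh(x/2)$ is convex. Jensen's inequality therefore gives $p^{-1}\sum_i\rho\{\lambda_i(A_1)\}\le D$, where $D=D(\Gamma\otimes\Omega,\Theta_0)$. Let
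$$
H=(\Omega+\Omega_0)^{-1/2}(\Omega-\Omega_0)(\Omega+\Omega_0)^{-1/2}.
$$
Its eigenvalues are $e_i=\{\lambda_i(A_1)-1\}/\{\lambda_i(A_1)+1\}$, and $e_i^2\le-\log(1-e_i^2)=2\rho\{\lambda_i(A_1)\}$. Thus
$$
\|H\|_{\mathrm F}^2\le2pD. \tag{A.7}
$$

Put $\Delta=\operatorname{diag}(\Omega+\Omega_0)/2$, $\Omega'=\Delta^{-1/2}\Omega\Delta^{-1/2}$, and $\Omega_0'=\Delta^{-1/2}\Omega_0\Delta^{-1/2}$. By (2), $\|\Omega'-\Omega_0'\|_{\mathrm F}\le2k\|H\|_{\mathrm F}$. The diagonals of these two matrices are $1+v_i$ and $1-v_i$, where $|v_i|<1$ and $\|v\|\le k\|H\|_{\mathrm F}$. Since $\|R(\Omega)\|\le k$, we have $\|\Omega'-R(\Omega)\|_{\mathrm F}\le3k\|v\|$, and the same holds for $\Omega_0$. The triangle inequality and (A.7) give the row bound. The column bound is symmetric. ∎

The next lemma concerns a single factor. Its second part follows the use of optimality conditions by Soloff, Guntuboyina, and Jordan (2020).

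**Lemma 4.** (a) Let $S=\sum_j\mu_jy_jy_j^{\mathrm T}$, where the $y_j$ are independent $N(0,\Sigma_0)$ vectors, $\sum_j\mu_j=1$, and $0\le\mu_j\le C/(nm)$. Except with probability $(nd)^{-3}$,
$$
|\operatorname{tr}(\Omega S)-\operatorname{tr}(\Omega\Sigma_0)|\le C\varepsilon\operatorname{tr}(\Omega\Sigma_0)\quad\text{for all }\Omega\in\mathcal F_{p,k}.
$$
(b) For any $S\succeq0$, a minimizer $\Omega$ of $\operatorname{tr}(\Omega S)-\log|\Omega|$ over $\mathcal K_1$ satisfies
$$
\operatorname{tr}(\Omega S)=p,\qquad\operatorname{tr}(\Omega^{-1}\Omega_0)\le\operatorname{tr}(\Omega_0S).
$$

*Proof.* For fixed $u\ne0$, the ratio $u^{\mathrm T}Su/u^{\mathrm T}\Sigma_0u$ is a sum of independent $\chi_1^2$ variables with weights $\mu_j$. By Bernstein's inequality, it lies within $C\varepsilon$ of one except with probability $(9p)^{-k}(nd)^{-3}$. For each support of size $k$, take a $1/4$-net, of size at most $9^k$, of the unit sphere in the norm $(u^{\mathrm T}\Sigma_0u)^{1/2}$. The bound extends from these nets to all $u$ with at most $k$ nonzero entries, at the cost of a factor two. Summing over a decomposition of $\Omega$ proves (a). For (b), differentiate in the feasible directions $\pm\Omega$ and $\Omega_0$. ∎

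Apply part (a) to $\sum_sX_s\Gamma_0X_s^{\mathrm T}/(nq)$ and to its column analog. Except with probability $2(nd)^{-3}$, all candidates satisfy
$$
\Big|\frac{Q(A_1\otimes I)}{\operatorname{tr}A_1/p}-1\Big|\le C\varepsilon,\qquad\Big|\frac{Q(I\otimes A_2)}{\operatorname{tr}A_2/q}-1\Big|\le C\varepsilon. \tag{A.8}
$$

*Proof of Theorem 3.* We may assume that $m$ exceeds a large constant. We first show that, except with probability $Ce^{-cm}$,
$$
\|\Psi_0^{1/2}V\Psi_0^{1/2}\|\le C\operatorname{tr}(V\Psi_0)/m. \tag{A.9}
$$

Let $\Psi_m$ be the leading $m\times m$ block of $\Psi_0$. Its inverse $\Gamma_m$ is a Schur complement of $\Gamma_0$. Eliminating one coordinate preserves factor width two, by Lagrange's identity
$$
\min_x\sum_i(a_ix+y_i)^2=\sum_{i<j}(a_iy_j-a_jy_i)^2\Big/\sum_ia_i^2,
$$
in which each $y_i$ is a multiple of one remaining coordinate. Hence $\Gamma_m\in\mathcal F_{m,2}$.

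The block used in Step 1 is an invertible matrix times $Z\Psi_m^{1/2}$, where $Z$ is standard Gaussian. Its null space is $\Gamma_m^{1/2}\ker Z$, and $\ker Z$ is a uniformly distributed subspace of dimension $h$. Step 1 does not depend on the choice of basis. We may therefore take $N=\Gamma_m^{1/2}G$, where $G$ is an $m\times h$ standard Gaussian matrix. Put
$$
F=\operatorname{diag}(\Gamma_m)^{-1/2}\Gamma_m^{1/2},
$$
and let $\xi_j^{\mathrm T}$ be the rows of $FG$. The rows of $F$ have unit length, and $\|F\|^2\le2$ by (2).

We use the following consequence of Gordon's (1985) inequalities and Gaussian concentration. For a fixed matrix $F'$ with $m$ columns, except with probability $2e^{-x^2/2}$, every unit vector $u$ satisfies
$$
(\|F'\|_{\mathrm F}^2-\|F'\|^2)^{1/2}-\|F'\|(\sqrt h+x)\le\|F'Gu\|\le\|F'\|_{\mathrm F}+\|F'\|(\sqrt h+x).
$$
Choose an absolute constant $\delta_0\in(0,0.01]$ so small that at most $e^{m/400}$ subsets $T$ of $\{1,\dots,m\}$ have $|T|\ge(1-\delta_0)m$. Apply the inequality with $x=\sqrt m/10$, both to $F'=I$ and to the submatrices of $F$ with rows in these sets. As $h\le m/4$, except with probability $Ce^{-cm}$,
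$$
\frac m{16}I\preceq G^{\mathrm T}G\preceq4mI,\qquad\sum_{j\in T}\xi_j\xi_j^{\mathrm T}\succeq\frac m{100}I\quad\text{for all such }T. \tag{A.10}
$$

Let $M=(N^{\mathrm T}WN)^{-1}$. Then $M^{-1}=\sum_jw_j\xi_j\xi_j^{\mathrm T}$ for positive numbers $w_j$, and Step 1 ensures $w_j\xi_j^{\mathrm T}M\xi_j\ge h/(2m)$. By (A.10), $\sum_j\xi_j^{\mathrm T}M\xi_j\le8m\operatorname{tr}M$. Hence at least $(1-\delta_0)m$ indices have $\xi_j^{\mathrm T}M\xi_j\le8\operatorname{tr}M/\delta_0$, and for these $w_j\ge c/\operatorname{tr}M$. The second part of (A.10) now gives
$$
M^{-1}\succeq(cm/\operatorname{tr}M)I.
$$
The nonzero eigenvalues of $\Psi_0^{1/2}V\Psi_0^{1/2}$ are those of $M^{1/2}G^{\mathrm T}GM^{1/2}$, so the first part of (A.10) proves (A.9). The same argument applies to $U$.

Condition on $X_1$, and put $\kappa_1=\operatorname{tr}(V\Psi_0)$ and $\kappa_2=\operatorname{tr}(U\Sigma_0)$. By (A.9), $S_1/\kappa_1$ has the form required in Lemma 4(a). On the event of that lemma, the objective in Step 2 has compact sublevel sets, so $\check\Omega$ exists. Lemma 4(b) shows that $A_1=\kappa_1\Sigma_0^{1/2}\check\Omega\Sigma_0^{1/2}$ satisfies
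$$
\operatorname{tr}A_1/p\le1+C\varepsilon,\qquad\operatorname{tr}A_1^{-1}/p\le1+C\varepsilon. \tag{A.11}
$$
The corresponding bounds hold for $\kappa_2\check\Gamma$. The ratio $\operatorname{tr}(US_1)/(\kappa_1\kappa_2)$ is a weighted average of independent $\chi_1^2$ variables, with weights at most $C/(nm)$. It lies within $C\varepsilon$ of one except with probability $(nd)^{-3}$. Traces multiply under Kronecker products, and so $J(\check\Theta,\Theta_0)\le C\varepsilon$.

By Jensen's inequality and (A.11), $-p^{-1}\log|A_1|\le C\varepsilon$. Equations (A.2), (A.8), and (A.11) therefore give
$$
g(\check\Omega,\kappa_1\Gamma_0)\le g(\Omega_0,\Gamma_0)+C\varepsilon.
$$
Each update in Step 3 exists, by the compactness argument for Theorem 1. The first update does at least as well as $\kappa_1\Gamma_0$, and later updates cannot increase $g$. Theorem 2 thus applies to all iterates. Adding the exceptional probabilities completes the proof. ∎

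*Proof of Theorem 4.* Work on the events of (A.8) and of Lemma 2 with $b=2$. For a stationary pair, put
$$
a_\pm=\operatorname{tr}A_1^{\pm1}/p,\qquad b_\pm=\operatorname{tr}A_2^{\pm1}/q,\qquad s=a_+b_+.
$$
Lemma 4(b), applied to each factor, and (A.8) give
$$
Q(A)=1,\qquad a_-\le(1+C\varepsilon)b_+,\qquad b_-\le(1+C\varepsilon)a_+. \tag{A.12}
$$
Since $J=s+a_-b_--2$, it suffices to show that $s\le1+C\varepsilon$.

Let $\alpha_a=\operatorname{tr}A_a^2/(\operatorname{tr}A_a)^2$ and $u_a=\lceil1/\alpha_a\rceil\le p_a$. From $A_a=\sum_jw_jw_j^{\mathrm T}$, draw $u_a$ atoms independently with probabilities $\|w_j\|^2/\operatorname{tr}A_a$. Let $B_a$ be the average of the projections onto the drawn atoms. Then
$$
\operatorname{tr}B_a=1,\qquad E_*B_a=A_a/\operatorname{tr}A_a,\qquad E_*\operatorname{tr}B_a^2\le2\alpha_a.
$$
Apply (A.4) to $tB_1\otimes B_2$, use $\log(1+x)\ge x-x^2/2$, and average over the draws. We obtain
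$$
\frac{Q(A)}s\ge1-2t\alpha_1\alpha_2-\frac{CL(\alpha_1+\alpha_2)}{nt\alpha_1\alpha_2}.
$$
The ratio $L/n$ is as small as we wish if $C_1$ is large. We may thus take $t=\{L(\alpha_1+\alpha_2)/n\}^{1/2}/(\alpha_1\alpha_2)$, which is at most $d$. This gives
$$
1-1/s\le C\{L(\alpha_1+\alpha_2)/n\}^{1/2}. \tag{A.13}
$$
In particular, $s\le2$.

Let $x=\max(s-1,0)$ and $\mu_i=\lambda_i(A_1)/a_+$. The $\mu_i$ have mean one, and by (A.12),
$$
p^{-1}\sum_i(\mu_i+\mu_i^{-1}-2)=a_+a_--1\le x+C\varepsilon.
$$
Each summand is nonnegative, and is at least $\mu_i/2$ when $\mu_i\ge4$. Splitting $\alpha_1=p^{-2}\sum_i\mu_i^2$ at 4 gives $\alpha_1\le4/p+4(x+C\varepsilon)^2$. The analogous bound holds for $\alpha_2$. Substitution in (A.13) yields
$$
x/2\le C\varepsilon+C(L/n)^{1/2}x.
$$
For large $C_1$, this implies $x\le C\varepsilon$. ∎

*Proof of Theorem 5.* (a) Take $\Omega_0=I$, so that the data are $np$ independent $N(0,\Gamma_0^{-1})$ vectors. Let
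$$
u=\lceil C_2(np/\log q)^{1/2}\rceil,\qquad b=\lfloor q/(2u)\rfloor,
$$
where $C_2$ is a large constant depending on $\beta$. For large $q$, we have $b\ge q^{\beta/3}$.

Consider the bipartite graphs whose biadjacency matrix is a $u\times u$ array of $b\times b$ permutation matrices. They are $u$-regular and have $u^2b$ edges. Add isolated vertices to reach $q$ vertices, and associate with each graph the matrix $\Gamma=I-Y/(2u)$, where $Y$ is its adjacency matrix. This is an M-matrix with eigenvalues in $[1/2,3/2]$.

A uniform permutation matrix has ones in $j$ specified positions with probability at most $(b-j)!/b!\le(e/b)^j$. A uniformly chosen graph therefore shares at least half of its edges with a given one with probability at most $(4e/b)^{u^2b/2}$. Greedy selection gives a family of logarithmic size at least
$$
(u^2b/2)\log\{b/(4e)\}\ge c\beta C_2^2\,npb,
$$
whose distinct members satisfy $\|\Gamma-\Gamma'\|_{\mathrm F}^2\ge b/2$. Since $\Gamma+\Gamma'\preceq3I$, the column version of (A.7) shows that their $D$-distance is at least $b/(36q)$. As $L\le3\log q$, this is at least a constant multiple of $\varepsilon$, with a constant depending on $\beta$.

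The Kullback–Leibler divergence of each data distribution from that with $\Gamma=I$ is at most $np\|\Gamma-I\|_{\mathrm F}^2=npb/2$. For large $C_2$, Fano's inequality and the triangle inequality for $\sqrt D$ give the result.

(b) For $\sigma,\tau>0$, $v\in[1,2]^{p-1}$, and $w\in[1,2]^{q-1}$, let
$$
X=\begin{pmatrix}\sigma&0\\ \sigma v&I\end{pmatrix}\begin{pmatrix}z_0&z_2^{\mathrm T}\\ z_1&Z\end{pmatrix}\begin{pmatrix}\tau&0\\ \tau w&I\end{pmatrix}^{\mathrm T},
$$
where the middle matrix is standard Gaussian. The row precision matrix has quadratic form $x_1^2/\sigma^2+\sum_{i\ge2}(x_i-v_{i-1}x_1)^2$. It is an M-matrix whose graph is a star, and the same holds for the columns.

Partition $X$ conformably. Almost surely, $X$ is in one-to-one correspondence with
$$
\Big(X_{11},\ \frac{X_{21}}{X_{11}},\ \frac{X_{12}^{\mathrm T}}{X_{11}},\ X_{22}-\frac{X_{21}X_{12}}{X_{11}}\Big)=\Big(\sigma\tau z_0,\ v+\frac{z_1}{\sigma z_0},\ w+\frac{z_2}{\tau z_0},\ Z-\frac{z_1z_2^{\mathrm T}}{z_0}\Big).
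$$
Fix an integer $j_0$. For $1\le j\le j_0$, let the prior $\pi_j$ set $(\sigma,\tau)=(T^j,T^{j_0+1-j})$ and draw $v,w$ independently and uniformly. The product $\sigma\tau$ is the same under all these priors. Given the Gaussian variables, the shifts of $v$ and $w$ vanish as $T\to\infty$. By dominated convergence, the total variation distances between the $j_0$ marginal laws of $X$ tend to zero.

The supports of the priors are nevertheless far apart. Take two row covariance matrices $\Sigma,\Sigma'$ with $\sigma'\ge T\sigma$. The largest eigenvalue of $\Sigma^{-1}\Sigma'$ is at least $\Sigma'_{11}/\Sigma_{11}=(\sigma'/\sigma)^2$, which is also its determinant. Its smallest eigenvalue is therefore at most one. Whatever the column factors, two relative eigenvalues of the Kronecker products then have ratio at least $T^2$. One of them lies outside $(1/T,T)$, so the $D$-distance is at least $\rho(T)/(pq)$, which tends to infinity.

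For any estimator, let $E_j$ be the event that its $D$-distance to the support of $\pi_j$ is at most $\ell$. For large $T$, these events are disjoint because $\sqrt D$ is a metric. Some $E_j$ thus has probability at most $1/j_0+o(1)$ under $\pi_j$. Let $T\to\infty$ and then $j_0\to\infty$. ∎

## REFERENCES

Agrawal, R., Roy, U., and Uhler, C. (2022), "Covariance Matrix Estimation Under Total Positivity for Portfolio Selection," *Journal of Financial Econometrics*, 20, 367–389.

Besag, J. (1974), "Spatial Interaction and the Statistical Analysis of Lattice Systems," *Journal of the Royal Statistical Society*, Series B, 36, 192–236.

Boman, E. G., Chen, D., Parekh, O., and Toledo, S. (2005), "On Factor Width and Symmetric H-Matrices," *Linear Algebra and Its Applications*, 405, 239–248.

Derksen, H., and Makam, V. (2021), "Maximum Likelihood Estimation for Matrix Normal Models via Quiver Representations," *SIAM Journal on Applied Algebra and Geometry*, 5, 338–365.

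Drton, M., Kuriki, S., and Hoff, P. (2021), "Existence and Uniqueness of the Kronecker Covariance MLE," *The Annals of Statistics*, 49, 2721–2754.

Dutilleul, P. (1999), "The MLE Algorithm for the Matrix Normal Distribution," *Journal of Statistical Computation and Simulation*, 64, 105–123.

Forster, J. (2002), "A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity," *Journal of Computer and System Sciences*, 65, 612–625.

Franks, C., and Moitra, A. (2020), "Rigorous Guarantees for Tyler's M-Estimator via Quantum Expansion," in *Conference on Learning Theory*.

Franks, C., Oliveira, R., Ramachandran, A., and Walter, M. (2021), "Near Optimal Sample Complexity for Matrix and Tensor Normal Models via Geodesic Convexity," arXiv:2110.07583.

Gordon, Y. (1985), "Some Inequalities for Gaussian Processes and Applications," *Israel Journal of Mathematics*, 50, 265–289.

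Karlin, S., and Rinott, Y. (1983), "M-Matrices as Covariance Matrices of Multinormal Distributions," *Linear Algebra and Its Applications*, 52/53, 419–438.

Kelner, J., Koehler, F., Meka, R., and Moitra, A. (2020), "Learning Some Popular Gaussian Graphical Models Without Condition Number Bounds," in *Advances in Neural Information Processing Systems*, 33.

Lauritzen, S., Uhler, C., and Zwiernik, P. (2019), "Maximum Likelihood Estimation in Gaussian Models Under Total Positivity," *The Annals of Statistics*, 47, 1835–1863.

Leng, C., and Tang, C. Y. (2012), "Sparse Matrix Graphical Models," *Journal of the American Statistical Association*, 107, 1187–1200.

Lyu, X., Sun, W. W., Wang, Z., Liu, H., Yang, J., and Cheng, G. (2020), "Tensor Graphical Model: Non-Convex Optimization and Statistical Inference," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 42, 2024–2037.

Malioutov, D. M., Johnson, J. K., and Willsky, A. S. (2006), "Walk-Sums and Belief Propagation in Gaussian Graphical Models," *Journal of Machine Learning Research*, 7, 2031–2064.

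Oliveira, R. I. (2016), "The Lower Tail of Random Quadratic Forms With Applications to Ordinary Least Squares," *Probability Theory and Related Fields*, 166, 1175–1194.

Pisier, G. (1981), "Remarques sur un Résultat non Publié de B. Maurey," in *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Shi, C., and Mishne, G. (2024), "Learning Cartesian Product Graphs With Laplacian Constraints," in *International Conference on Artificial Intelligence and Statistics*.

Slawski, M., and Hein, M. (2015), "Estimation of Positive Definite M-Matrices and Structure Learning for Attractive Gaussian Markov Random Fields," *Linear Algebra and Its Applications*, 473, 145–179.

Soloff, J. A., Guntuboyina, A., and Jordan, M. I. (2020), "Covariance Estimation With Nonnegative Partial Correlations," arXiv:2007.15252.

Spielman, D. A., and Srivastava, N. (2011), "Graph Sparsification by Effective Resistances," *SIAM Journal on Computing*, 40, 1913–1926.

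Sra, S. (2016), "Positive Definite Matrices and the S-Divergence," *Proceedings of the American Mathematical Society*, 144, 2787–2797.

Sun, H., and Khare, K. (2025), "High Dimensional Convergence Rates for Sparse Precision Estimators for Matrix-Variate Data," arXiv:2507.01741.

Tsiligkaridis, T., Hero, A. O., and Zhou, S. (2013), "On Convergence of Kronecker Graphical Lasso Algorithms," *IEEE Transactions on Signal Processing*, 61, 1743–1755.

Tyler, D. E. (1987), "A Distribution-Free M-Estimator of Multivariate Scatter," *The Annals of Statistics*, 15, 234–251.

Yin, J., and Li, H. (2012), "Model Selection and Estimation in the Matrix Normal Graphical Model," *Journal of Multivariate Analysis*, 107, 119–140.

Yomdin, Y., and Comte, G. (2004), *Tame Geometry With Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Berlin: Springer.

Zhan, W., and Katzfuss, M. (2026), "Tensor Covariance Estimation via Kronecker-Structured Sparse Inverse Cholesky," arXiv:2608.14887.

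Zhou, S. (2014), "Gemini: Graph Estimation With Matrix Variate Normal Instances," *The Annals of Statistics*, 42, 532–562.
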